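# The critical stepsize of an affine-scaling algorithm for convex programming without smoothness or nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

The interior ellipsoid algorithm of Ye and Tse minimizes the objective function exactly over successive scaled ellipsoids of a fixed radius $\beta<1$. This paper studies it for linearly constrained convex programs in $n$ nonnegative variables, assuming a positive feasible starting point and a bounded level set. If $\beta\le 1/\sqrt n$, then for every closed convex objective the function values converge to the optimal value at an asymptotically linear rate, and discounted averages of the dual iterates approach the dual optimal set. The bound on $\beta$ is sharp up to an absolute constant $C_*$: whenever $C_*/\sqrt n\le\beta<1$, there is a finite convex function on which the iterates converge to a nonoptimal point from an open set of starting points. If the objective is a sum of finite-valued differentiable, polyhedral and separable convex functions, the function values converge to the optimal value for every $\beta<1$. No nondegeneracy assumption is used.

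*Key words:* Convex programming, nonsmooth optimization, interior point methods, affine-scaling methods.

## 1. Introduction

The convergence of Dikin's affine-scaling method [1] under degeneracy is by now well understood for linear and convex quadratic programs. The linear case was treated by Tseng and Luo [12] and by Tsuchiya [13]. For the quadratic case, Ye and Tse [17] proposed the interior ellipsoid method, which minimizes the objective over an ellipsoid of fixed scaled radius $\beta$ around each iterate. Sun [9] proved that it converges without nondegeneracy assumptions when $\beta$ is below a threshold that is exponentially small in the input length. Monteiro and Tsuchiya [5] later obtained convergence for every $\beta<1$. Sun ended his paper by asking what happens for general convex programs and for network problems.

The answers available for convex programs require both smoothness and some further hypothesis. Sun [10] analyzed a second-order variant under a similarity condition on the Hessians, and obtained an $\varepsilon$-optimal limit with a stepsize of order $\varepsilon$. Monteiro and Wang [6] proved optimality of the cluster points of a trust region variant under primal nondegeneracy. First-order variants are treated in [11]. All these variants minimize a model of the objective. The original rule, which minimizes the objective itself, makes sense for any convex function. If the ellipsoids are replaced by Euclidean balls, it becomes the ball-proximal point method of Gruntkowska, Li, Rane and Richtárik [3], which solves every solvable closed convex problem with any radius. Their argument relies on a fixed metric and does not apply to ellipsoids that flatten near the boundary.

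This leaves two questions. Is there a radius, independent of the data, with which the interior ellipsoid method converges on every convex program? And which radii can be used? We show that every $\beta\le1/\sqrt n$ works and that every $\beta\ge C_*/\sqrt n$ can fail. The critical radius is therefore of exact order $n^{-1/2}$. We also show that failure requires a nonpolyhedral kink in the objective. For differentiable convex functions, and for their sums with polyhedral and separable convex functions, every $\beta<1$ works. This class includes network flow problems with arbitrary finite convex arc costs. The earlier counterexamples for affine scaling that we know of use steps that leave the inscribed ellipsoid [4], or a barrier for a nonpolyhedral set [7, 14]. Ours uses the usual ellipsoids of the nonnegative orthant.

We consider the problem

$$\text{(CP)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\ge0,$$

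where $f:\mathbb R^n\to(-\infty,+\infty]$ is a closed convex function. The matrix $A$ has full row rank, and the equality constraints may be absent. Put $F(x)=f(x)$ if $Ax=b$ and $F(x)=+\infty$ otherwise. Two assumptions are in force throughout:

1. A point $x^0>0$ with $F(x^0)<\infty$ is given.
2. The set $K\equiv\{x\ge0\mid F(x)\le F(x^0)\}$ is bounded.

Thus $K$ is compact and (CP) has a finite optimal value $\sigma^*$. The dual program is

$$\text{(DP)}\qquad \text{maximize } D(r)\equiv\inf_x\{F(x)-r^{\mathrm T}x\}\quad\text{subject to } r\ge0,$$

and $D(r)\le\sigma^*$ for all $r\ge0$. We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones, and $\partial$ for the subdifferential. Standard facts of convex analysis are taken from [8].

**Algorithm 1.1.** Fix $\beta\in(0,1)$. Given $x^k>0$, put $X_k=\operatorname{diag}(x^k)$ and let $x^{k+1}$ solve

$$\text{(SP)}\qquad \text{minimize } F(x)\quad\text{subject to } \|X_k^{-1}(x-x^k)\|\le\beta .$$

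Repeat until an optimal solution of (CP) is reached.

The iterates are positive and lie in $K$. The interior of the ellipsoid meets the domain of $F$, so the sum rule gives a *dual iterate* $r^k\in\partial F(x^{k+1})$ such that $-r^k$ is normal to the ellipsoid at $x^{k+1}$. If $r^k=0$, the algorithm stops. Otherwise

$$x^{k+1}=X_k(e-u^k),\qquad u^k=t_kX_kr^k,\qquad t_k=\beta/\|X_kr^k\|,\qquad \|u^k\|=\beta. \tag{1.1}$$

In the next section we will see that the threshold comes from comparing two rates. The discretization error of one step inflates the numbers $1/x_j$ by a factor of at most $(1-\beta^2)^{-1}$. Meanwhile the distance of $F(x^k)$ from its limit eventually contracts by the factor $1-\beta/\sqrt n$ or better. The two effects balance at $\beta=1/\sqrt n$.

## 2. Convergence analysis of the algorithm

We assume that the algorithm does not stop. The values $F(x^k)$ then decrease to a limit $\sigma_\infty\ge\sigma^*$. We will prove three theorems:

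(Theorem 1) If $\beta\le1/\sqrt n$, then $\sigma_\infty=\sigma^*$.

(Theorem 2) If $\beta\ge C_*/\sqrt n$, then $\sigma_\infty>\sigma^*$ for some finite convex $f$ and some $x^0$.

(Theorem 3) If $f$ is finite near $K$ and has only polyhedral kinks, then $\sigma_\infty=\sigma^*$ for every $\beta<1$.

Let $\delta_k=F(x^k)-\sigma_\infty$. By convexity and (1.1),
$$F(x^k)-F(x^{k+1})\ge (r^k)^{\mathrm T}X_ku^k=\beta^2/t_k .$$
Hence $\delta_k>0$ and

$$t_k\ge\beta^2/\delta_k\to\infty. \tag{2.1}$$

Also $(r^k)^{\mathrm T}x^{k+1}=(u^k)^{\mathrm T}(e-u^k)/t_k\le\sqrt n/t_k$. The subgradient inequality at $x^{k+1}$ therefore gives

$$F(x)\ge\sigma_\infty-\sqrt n/t_k+(r^k)^{\mathrm T}x\qquad\forall x\in\mathbb R^n. \tag{2.2}$$

The first lemma is Theorem 1 of Sun [9]. It is stated there for quadratic functions, but the argument needs only closedness and convexity.

**Lemma 1.** *For all sufficiently large $k$, $\delta_{k+1}\le(1-\beta/\sqrt n)\,\delta_k$.*

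**Proof.** Suppose the inequality fails along a subsequence. We may assume that $x^k\to\bar x$ along it, and then $F(\bar x)\le\sigma_\infty$. In the sum
$$\|X_k^{-1}(\bar x-x^k)\|^2=\sum_j(\bar x_j/x_j^k-1)^2,$$
the terms with $\bar x_j=0$ equal one and the others tend to zero. So the sum is eventually at most $n$, and $x^k+(\beta/\sqrt n)(\bar x-x^k)$ is feasible for (SP). By convexity its value is at most $\sigma_\infty+(1-\beta/\sqrt n)\delta_k$, a contradiction. □

Consequently, whenever $\sigma_\infty=\sigma^*$, the optimality gap tends to zero at an asymptotically linear rate and every cluster point of $\{x^k\}$ solves (CP).

Tseng and Luo [12] and Sun [9] average the dual iterates with the weights $t_k$. Their estimate leaves an infeasibility of order $\beta$. We remove it by discounting the weights. Define

$$\omega_k=(1-\beta^2)^k\,t_k,\qquad \Omega_k=\sum_{i=0}^k\omega_i,\qquad \bar r^k=\frac1{\Omega_k}\sum_{i=0}^k\omega_ir^i .$$

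**Theorem 1.** *If $\beta\le1/\sqrt n$, then $\sigma_\infty=\sigma^*$. Moreover, $\{\bar r^k\}$ is bounded and each of its cluster points solves* (DP).

**Proof.** Since $1-\beta/\sqrt n\le1-\beta^2$, Lemma 1 shows that $\delta_k/(1-\beta^2)^k$ is bounded. By (2.1) the weights $\omega_k$ are bounded away from zero, so $\Omega_k\to\infty$. From (1.1),

$$\frac1{x_j^k}+t_kr_j^k=\frac{1+u_j^k}{x_j^k}=\frac{1-(u_j^k)^2}{x_j^{k+1}}\ge\frac{1-\beta^2}{x_j^{k+1}} .$$

Multiplying by $(1-\beta^2)^k$ gives

$$\omega_kr_j^k\ge\frac{(1-\beta^2)^{k+1}}{x_j^{k+1}}-\frac{(1-\beta^2)^k}{x_j^k}.$$

The right side telescopes, so $\bar r_j^k\ge-1/(x_j^0\Omega_k)$. Thus the negative part of $\bar r^k$ tends to zero.

Averaging (2.2) with the weights $\omega_i$ yields numbers $\varepsilon_k\to0$ such that

$$F(x)\ge\sigma_\infty-\varepsilon_k+(\bar r^k)^{\mathrm T}x\qquad\forall x.$$

The choice $x=x^0>0$ now shows that $\{\bar r^k\}$ is bounded. Any cluster point $r$ satisfies $r\ge0$ and $D(r)\ge\sigma_\infty$. Hence $\sigma^*\ge D(r)\ge\sigma_\infty\ge\sigma^*$. □

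We turn to the counterexample. Its iterates spiral toward the apex of a cone over a regular $M$-gon, close to the boundary of the cone. Drift toward a curved boundary under discretization is the mechanism of Vanderbei's semi-infinite example [14]. Here about $1/\beta$ facets suffice to produce a drift of order $\beta^2$ per step. About $1/\beta^2$ copies of one more variable slow the descent to the same rate and allow the objective to be convex.

Let $a(\varphi)=(\cos\varphi,\sin\varphi)^{\mathrm T}$, $\theta_j=2\pi j/M$ and $a^j=a(\theta_j)$ for $j=1,\dots,M$. The next lemma describes the cross-section of the spiral.

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. For every $M\ge8$ there is a smooth function $h:\mathbb R\to(0,2]$ with $|h'|\le1$ and $h''\ge-1$ such that the functions $p_j(\varphi)=h(\varphi)-(a^j)^{\mathrm T}a(\varphi)$ are positive. For all $\varphi$ and $0<\rho\le1/M$, the numbers*

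$$\lambda=\exp(-\rho),\qquad p_j=p_j(\varphi),\qquad u_j=1-\lambda^2p_j(\varphi+\rho)/p_j$$

*satisfy*

$$\sum_ju_j^2\le CM^2\rho^2,\qquad \Big\|\sum_j\frac{u_j}{p_j}\,(a^j-a(\varphi))\Big\|\le CM^2\rho, \tag{2.3}$$

$$-CM^4\rho^2\le\sum_j\frac{u_j}{p_j}\le2M^2\rho-\frac{M^4\rho^2}{C}. \tag{2.4}$$

**Proof.** The constants implied by $O(\cdot)$ and $\asymp$ in this proof are absolute.

For $w\in\mathbb R^2$ let $H(w)$ be the unique $\alpha>\max_j(a^j)^{\mathrm T}w$ with

$$\sum_j\frac1{\alpha-(a^j)^{\mathrm T}w}=M^2 .$$

The epigraph of $H$ is a level set of a convex function, so $H$ is convex. By the implicit function theorem $H$ is smooth, and $\nabla H(w)$ is the convex combination of the $a^j$ with weights proportional to $(H(w)-(a^j)^{\mathrm T}w)^{-2}$. Put $h(\varphi)=H(a(\varphi))$. Then $|h'|\le1$, and

$$h''=(a')^{\mathrm T}\nabla^2H\,a'-\nabla H^{\mathrm T}a\ge-1 .$$

By construction,

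$$\sum_j1/p_j(\varphi)=M^2\qquad\forall\varphi. \tag{2.5}$$

We have $h>\max_j(a^j)^{\mathrm T}a>0$. Also $h\le2$, since otherwise every $p_j$ would exceed one, contrary to (2.5).

Let $d_j\in[0,\pi M]$ be $M$ times the angle between $a^j$ and $a(\varphi)$. An interval of length less than $2\pi$ contains $d_j$ for at most two indices $j$. Therefore

$$\sum_j(P+d_j^2)^{-1}=O(P^{-1/2})\qquad\text{for }P\ge1. \tag{2.6}$$

Let $d_i\le\pi$ be the smallest of the $d_j$, and take $P=M^2p_i$. By (2.5), $P\ge1$. The difference
$$M^2p_j-P=M^2[\cos(d_i/M)-\cos(d_j/M)]$$
is nonnegative and lies between $2d_j^2/\pi^2-\pi^2/2$ and $d_j^2/2$. Hence $M^2p_j\asymp P+d_j^2$. Now (2.5) and (2.6) force $P=O(1)$, and so

$$p_j\asymp(1+d_j^2)/M^2. \tag{2.7}$$

We have $|(a^j)^{\mathrm T}a'(\varphi)|\le d_j/M$. By (2.7) the weight of $a^j$ in $\nabla H(a(\varphi))$ is $O((1+d_j^2)^{-2})$. Thus $h'=O(1/M)$ and $p_j'=O((1+d_j)/M)$.

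Put $q_j=p_j(\varphi+\rho)$ and $\varepsilon_j=1-q_j/p_j$. On $[\varphi,\varphi+\rho]$ each $d_j$ changes by at most one. Using also $1-\lambda^2\le2\rho$ and $d_j\le\pi M$, we obtain

$$q_j\asymp p_j,\qquad \varepsilon_j=O\Big(\frac{M\rho}{1+d_j}\Big),\qquad u_j=1-\lambda^2+\lambda^2\varepsilon_j=O\Big(\frac{M\rho}{1+d_j}\Big).$$

Together with (2.6), (2.7) and $\|a^j-a(\varphi)\|\le d_j/M$, this proves (2.3).

By (2.5),
$$0=\sum_j(1/q_j-1/p_j)=\sum_j\varepsilon_j/p_j+E,\qquad E\equiv\sum_j\varepsilon_j^2/q_j .$$
Hence
$$\sum_ju_j/p_j=(1-\lambda^2)M^2-\lambda^2E,$$
and (2.4) follows once we show that $E\asymp M^4\rho^2$. The upper bound follows from the estimates above.

For the lower bound, choose $j$ so that $\varphi$ lies between $\theta_j$ and $\theta_{j+1}$ modulo $2\pi$, with indices read modulo $M$. The function

$$p_j(t)-p_{j+1}(t)=2\sin(\pi/M)\sin(t-\theta_j-\pi/M)$$

has derivative at least $2/M$ on $[\varphi,\varphi+\rho]$. So $|p_l-q_l|\ge\rho/M$ for $l=j$ or $l=j+1$. Since $d_l\le2\pi$, both $p_l$ and $q_l$ are $O(M^{-2})$. Therefore $E\ge(p_l-q_l)^2/(p_l^2q_l)$ is at least a positive absolute constant times $M^4\rho^2$. □

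**Theorem 2.** *There is an absolute constant $C_*$ with the following property. For all $n$ and $\beta$ with $C_*/\sqrt n\le\beta<1$, there are a function $f:\mathbb R^n\to\mathbb R$ and a nonempty open set $U$ of positive vectors such that*

(a) *$f$ has bounded level sets and is the maximum of finitely many continuously differentiable convex functions;*

(b) *for every $x^0\in U$, Algorithm* 1.1 *applied to $\min\{f(x)\mid x\ge0\}$ generates a sequence that converges to a nonoptimal point.*

**Proof.** With $C$ from Lemma 2, put $\kappa=6C$ and $\gamma=8C\kappa^2$. Fix $\tau>0$ with $\tau^2\ge100\kappa\gamma$. These are absolute constants. Given $\beta$, let

$$M=\lceil\tau/\beta\rceil,\qquad \rho_0=\kappa/M^2,\qquad N=\lceil\beta^2/\rho_0^2\rceil,\qquad \Lambda=N\rho_0,\qquad I=[\rho_0/2,\,2\rho_0].$$

Then $8\le M\le2\tau/\beta$, $2\rho_0\le1/M$ and $\rho_0\le\beta$. It follows that

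$$\beta^2\le N\rho_0^2\le2\beta^2,\qquad \Lambda\ge\tau^2/\kappa\ge100\gamma. \tag{2.8}$$

Set $C_*^2=2\tau+32\tau^4/\kappa^2$. Then $M+N\le C_*^2/\beta^2\le n$.

For $\rho\in I$ we have $3C\le M^2\rho\le2\kappa$. In the notation of Lemma 2, define

$$g=(g_0,g_1,g_2)^{\mathrm T}=\sum_{j=1}^M\frac{u_j}{p_j}\,(1,-\cos\theta_j,-\sin\theta_j)^{\mathrm T}.$$

By (2.3) and (2.4), for every $\varphi$ and every $\rho\in I$,

$$g_0\le-1,\qquad \|g\|\le\gamma,\qquad \sum_{j=1}^Mu_j^2\le4C\kappa^2/M^2<\beta^2/2. \tag{2.9}$$

We now define the spiral. Let $W$ be the $n\times4$ matrix that maps $(z,s)=(z_0,z_1,z_2,s)$ to the vector with components

$$z_0-z_1\cos\theta_j-z_2\sin\theta_j\ \ (j\le M),\qquad s\ \ (M<j\le M+N),\qquad 0\ \ (j>M+N).$$

It has full column rank. Put $W^+=(W^{\mathrm T}W)^{-1}W^{\mathrm T}$. Let $v_j=0$ for $j\le M+N$ and $v_j=1$ otherwise, so that $W^+v=0$. For $s\ne0$ let

$$z(s)=s^2\,(h(\varphi),\cos\varphi,\sin\varphi)^{\mathrm T},\qquad \varphi=-\log|s|,$$

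and let $z(0)=0$. The spiral is the curve

$$x(s)=v+W(z(s),s)=(s^2p_1(\varphi),\dots,s^2p_M(\varphi),s,\dots,s,1,\dots,1)^{\mathrm T}.$$

It is positive for $s>0$ and tends to $v$ as $s\to0$.

Let $\Gamma$ be the box $\{c\in\mathbb R^3\mid c_0\le-1/(2\Lambda),\ \|c\|_\infty\le7\gamma/\Lambda\}$. The objective is defined by

$$f_c(z,s)=s^2+c^{\mathrm T}(z-z(s))+(\max\{0,\|z\|-3\})^2,$$

$$f(x)=\max_{c\in\Gamma}f_c(W^+x)+M^2\,\|x-v-WW^+x\|_1 .$$

We have $f(v)=0$. At the nonnegative point $v+W(1,0,0,0)$ the value of $f$ is $-1/(2\Lambda)$. So $v$ is not optimal.

*Claim 1.* The function $f$ satisfies (a). For $0<s\le1$, a vector $r$ belongs to $\partial f(x(s))$ provided that

$$r^{\mathrm T}x'(s)=2s,\qquad c(r)\in\Gamma,\qquad \|r\|_\infty\le M^2, \tag{2.10}$$

where $c(r)$ consists of the first three components of $W^{\mathrm T}r$.

*Proof of Claim 1.* For $s\neq0$, the first two derivatives of $s^2w(-\log|s|)$ are $s(2w-w')$ and $2w-3w'+w''$. Hence $z(\cdot)$ is continuously differentiable on $\mathbb R$, and for $s\ne0$,

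$$\|z(s)\|<3s^2,\qquad \|z'(s)\|\le6|s|,\qquad z_0''(s)\ge-4,\qquad |z_1''(s)|,\,|z_2''(s)|\le4 .$$

Let $c\in\Gamma$. Since $c_0<0$, the second derivative of $s^2-c^{\mathrm T}z(s)$ is at least $2-84\gamma/\Lambda>0$ for $s\ne0$. Thus $f_c$ is convex and continuously differentiable. As $\|c\|\le1/8$,

$$f_c(z,s)\ge s^2/2-\|z\|+(\max\{0,\|z\|-3\})^2 ,$$

so $f$ has bounded level sets. The maximum over $\Gamma$ is attained at one of its eight vertices, and the last term of $f$ is polyhedral. This proves (a).

Now let $r$ satisfy (2.10), and put $c=c(r)$. The gradient of $f_c$ at $(z(s),s)$ is $(c,\,2s-c^{\mathrm T}z'(s))$. This equals $W^{\mathrm T}r$ by the first condition in (2.10). Since $f_c(z(s),s)=f(x(s))=s^2$, for every $x$ we get

$$f(x)\ge s^2+r^{\mathrm T}(v+WW^+x-x(s))+r^{\mathrm T}(x-v-WW^+x)=f(x(s))+r^{\mathrm T}(x-x(s)).$$

This proves the claim.

*Claim 2.* If $x^k=x(s)$ with $0<s\le1$, then (SP) has a unique solution, and it equals $x(s\exp(-\rho))$ for some $\rho\in I$.

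*Proof of Claim 2.* For $\rho\in I$ put $\lambda=\exp(-\rho)$ and

$$G=X_k^{-2}(x^k-x(\lambda s)),\qquad \Delta=s\,G^{\mathrm T}x'(\lambda s).$$

The components of $X_kG$ are $u_1,\dots,u_M$, followed by $N$ copies of $1-\lambda$ and then zeros. Hence $W^{\mathrm T}G=(g/s^2,\ N(1-\lambda)/s)$ and

$$\Delta=N(1-\lambda)+g^{\mathrm T}z'(\lambda s)/s .$$

We have $15\rho/16\le1-\lambda\le\rho$, and the last term of $\Delta$ is at most $6\gamma$ in absolute value. So $\Lambda/3\le\Delta\le3\Lambda$ by (2.8).

Let $r=(2\lambda s^2/\Delta)\,G$. Then $r^{\mathrm T}x'(\lambda s)=2\lambda s$ and $c(r)=2\lambda g/\Delta$. By (2.9) and $\lambda\ge7/8$, the vector $c(r)$ lies in the interior of $\Gamma$. The nonzero components of $r$ are of the form $2\lambda u_j/(\Delta p_j)$ or $2\lambda s(1-\lambda)/\Delta$. Since $1/p_j\le M^2$, $|u_j|<1$ and $\Delta>2$, we have $\|r\|_\infty<M^2$. By Claim 1,

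$$r\in\partial f(x(\lambda s))\qquad\text{for every }\rho\in I.$$

It remains to choose $\rho$. By (2.8) and (2.9), the quantity
$$\|X_kG\|^2=N(1-\lambda)^2+\sum_ju_j^2$$
is less than $\beta^2$ at $\rho=\rho_0/2$ and greater than $\beta^2$ at $\rho=2\rho_0$. Choose $\rho\in I$ at which it equals $\beta^2$. Then $x(\lambda s)=x^k-X_k^2G$ is the unique minimizer of $r^{\mathrm T}x$ on the ellipsoid of (SP). Because $r$ is a subgradient there, it is also the unique minimizer of $f$ on that ellipsoid. This proves the claim.

By Claim 2, once an iterate equals $x(s)$ with $0<s\le1$, all later iterates stay on the spiral. The parameter $s$ is multiplied by at most $\exp(-\rho_0/2)$ in each step, so the iterates converge to $v$.

Finally, take $s=1$ in the proof of Claim 2 and replace $x^k=x(1)$ by a nearby point $x^0\in\mathbb R^n$. The quantities $G$, $\Delta$ and $r$ depend continuously on $(x^0,\rho)$, and $r^{\mathrm T}x'(\lambda)=2\lambda$ holds by definition. The other facts used were $\Delta>0$, $c(r)\in\operatorname{int}\Gamma$, $\|r\|_\infty<M^2$, and the two strict inequalities at the ends of $I$. Since $I$ is compact, they persist for all $x^0$ in a neighborhood $U$ of $x(1)$. For such $x^0$ the first step lands on the spiral, and (b) follows. □

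**Remark.** The example has no equality constraints, so primal degeneracy plays no role in it. One may instead impose $x\in v+\operatorname{range}W$ as a constraint. The same iterates then arise on a feasible set of dimension four. Thus $n$ cannot be replaced in Theorem 1 by the dimension of the feasible set.

We say that $f$ has *only polyhedral kinks* if, for each $\bar x\in K$, one can write $f=f_1+f_2$, where $f_1$ is convex and differentiable at $\bar x$, and $f_2$ is the maximum of finitely many affine functions. The decomposition may depend on $\bar x$.

The property is preserved by sums, and it clearly holds for differentiable convex functions and finite polyhedral ones. It also holds for a finite convex function of one variable $x_j$: subtract $\alpha\max\{0,x_j-\bar x_j\}$, where $\alpha$ is the jump of the derivative at $\bar x_j$. Hence it holds for all finite separable convex functions.

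Two more lemmas are needed for Theorem 3. The first extracts a recurrent limiting trajectory.

**Lemma 3.** *Let $\{w^k\}$ be a sequence in a compact metric space $Y$, and let $\psi:Y\to\mathbb R$ be continuous with $\liminf_k k^{-1}\sum_{i<k}\psi(w^i)>0$. Then there are a sequence $\{\hat w^i\}_{i\ge0}$ in $Y$ and an infinite index set $S$ such that*

(i) *for each $i$, $w^{k+i}\to\hat w^i$ as $k\to\infty$ in $S$;*

(ii) *$\sum_{l<i}\psi(\hat w^l)\to+\infty$ as $i\to\infty$;*

(iii) *$\hat w^0$ is a cluster point of $\{\hat w^i\}$.*

**Proof.** Let $T$ be the shift on the compact metrizable space $Y^{\mathbb N}$, and let $w=(w^0,w^1,\dots)$. Let $\nu$ be a weak cluster point of the uniform distributions on $w,Tw,\dots,T^{k-1}w$. It is a $T$-invariant probability measure carried by the cluster points of $\{T^kw\}$, so (i) holds for $\nu$-almost every $\hat w$. By hypothesis, $\int\psi(\hat w^0)\,d\nu>0$. Birkhoff's ergodic theorem then gives (ii) on a set of positive measure. Poincaré's recurrence theorem gives (iii) almost everywhere. See [16] for both theorems. □

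The second lemma gives the decrease of a Karmarkar-type potential. Such potentials were brought into the analysis of affine scaling by Tsuchiya [13], and estimates of this kind for large radii underlie [2, 5]. We prove the form we need.

**Lemma 4.** *Suppose that $u\in\mathbb R^d$ has a nonpositive component, $\|u\|<1$, and $e^{\mathrm T}u>\|u\|^2$. Then*

$$\Big(1-\frac{\|u\|^2}{e^{\mathrm T}u}\Big)^d<\prod_{j=1}^d(1-u_j).$$

**Proof.** Deleting the nonpositive components does not decrease the base on the left and does not increase the product on the right. So it suffices to prove

$$(1-\theta)^{k+2}<\prod_{j=1}^{k+1}(1-u_j),\qquad \theta=\|u\|^2/e^{\mathrm T}u,$$

for positive $u\in\mathbb R^{k+1}$ with $\|u\|<1$. This is clear if all components are equal.

Otherwise, define scalars $a>b$ by $a+kb=e^{\mathrm T}u$ and $a^2+kb^2=\|u\|^2$. Then $a<1$, and $b>0$ because $(e^{\mathrm T}u)^2>\|u\|^2$. Also $u_j\le a$ for every $j$, by the Cauchy–Schwarz inequality applied to the other $k$ components.

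Let $Q$ be the quadratic polynomial that agrees with $\log(1-t)$ at $a$, and to first order at $b$. The third derivative of $\log(1-t)$ is negative, so $\log(1-t)\ge Q(t)$ for $t\le a$. Since $\sum_jQ(u_j)=Q(a)+kQ(b)$, we get $\prod_j(1-u_j)\ge(1-a)(1-b)^k$. It remains to show that $V>1+R$, where

$$V=\Big(\frac{1-b}{1-\theta}\Big)^k,\qquad R=\frac{(1-\theta)^2}{1-a}-1 .$$

Note that $b<\theta<a$, $\ kb(\theta-b)=a(a-\theta)$, and $kb^2<1-a^2$. As $V>1$, we may assume $R>0$.

Suppose first that $a\le4/5$. Then
$$b(1-b)(1-\theta)\le b(1-b)^2\le a(1-a).$$
For $a\le1/2$ the last inequality follows from $b<a$. For $a>1/2$ it follows from $b(1-b)^2\le4/27$. Hence

$$\log V\ge\frac{k(\theta-b)}{1-b}=\frac{a(a-\theta)}{b(1-b)}\ge\frac{(1-\theta)(a-\theta)}{1-a}=R+\theta>\log(1+R).$$

Suppose next that $a>4/5$. We use Bernoulli's inequality, the bound $(\theta-b)(1-\theta)<1/4$, and the identity $(a-\theta)^2=a(1-a)R+(1-a)\theta^2$. They give

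$$V-1\ge\frac{k(\theta-b)}{1-\theta}=\frac{a^2(a-\theta)^2}{kb^2(\theta-b)(1-\theta)}>\frac{4a^2(a-\theta)^2}{1-a^2}\ge\frac{4a^3}{1+a}\,R>R. \qquad\square$$

**Theorem 3.** *Suppose that $f$ is finite on a neighborhood of $K$ and has only polyhedral kinks. Then $\sigma_\infty=\sigma^*$ for every $\beta\in(0,1)$.*

**Proof.** We first note that $\{r^k\}$ is bounded. Write $r^k=g^k-A^{\mathrm T}p^k$ with $g^k\in\partial f(x^{k+1})$. The $g^k$ are bounded because $f$ is finite near the compact set $K$. By (1.1), $AX_k^2r^k=0$, so
$$p^k=(AX_k^2A^{\mathrm T})^{-1}AX_k^2g^k .$$
The matrices $(AX^2A^{\mathrm T})^{-1}AX^2$ are uniformly bounded over all positive diagonal $X$; see [15] or [9, Lemma 3]. This gives the assertion.

Suppose now that $F(y)<\sigma_\infty$ for some $y\ge0$. By (2.2),

$$\limsup_k\,(r^k)^{\mathrm T}y<0. \tag{2.11}$$

In particular, $\|r^k\|$ is bounded away from zero. Put

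$$m_k=\min_jx_j^k,\qquad z^k=m_kX_k^{-1}e,\qquad \eta_k=m_kt_k,\qquad w^k=(z^k,u^k,r^k,\eta_k),$$

and let $\psi(w)=\log\max_j\{z_j/(1-u_j)\}$. By (1.1),

$$u_j^kz_j^k=\eta_kr_j^k,\qquad \psi(w^k)=\log(m_k/m_{k+1}). \tag{2.12}$$

Since $\|z^k\|_\infty=1$ and $\|u^k\|=\beta$, the first relation shows that $\{\eta_k\}$ is bounded. So the closure $Y$ of $\{w^k\}$ is compact, and $\psi$ is continuous on $Y$. By (2.1) and Lemma 1, $m_k=\eta_k/t_k$ tends to zero at least geometrically. Hence Lemma 3 applies. Let $S$ and $\hat w^i=(\hat z^i,\hat u^i,\hat r^i,\hat\eta_i)$ be as in that lemma.

Let $J=\{j\mid\hat z_j^0>0\}$, which is nonempty. By induction on $i$, the limits

$$\xi^i=\lim_{k\in S}\,x_J^{k+i}/m_k$$

exist, are positive, and satisfy

$$\xi_j^{i+1}=(1-\hat u_j^i)\,\xi_j^i,\qquad \xi_j^i\,\hat z_j^i=\exp\Big(-\sum_{l<i}\psi(\hat w^l)\Big)\qquad(j\in J). \tag{2.13}$$

The ratios $z_j^{k+1}/z_j^k$ are bounded above and away from zero, so every $\hat z^i$ has support $J$. By (2.13) and parts (ii) and (iii) of Lemma 3, there is a subsequence of indices $i$ along which

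$$\xi^i\to0\qquad\text{and}\qquad \xi^i/\|\xi^i\|\to\xi^0/\|\xi^0\|. \tag{2.14}$$

Call $i$ *active* if $\hat\eta_i>0$. If $i$ is not active, (2.12) gives $\hat u_J^i=0$, and so $\xi^{i+1}=\xi^i$. By (2.14) there are therefore infinitely many active indices. If $i$ is active, (2.12) and (2.13) give a number $\alpha_i>0$ with

$$\hat r_j^i=0\ \ (j\notin J),\qquad \hat u_j^i=\alpha_i\,\hat r_j^i\,\xi_j^i\ \ (j\in J). \tag{2.15}$$

By (2.11), $\hat u_J^i$ then has a negative component. Define

$$q(\xi)=\sup\{(\hat r_J^l)^{\mathrm T}\xi\mid l\text{ active}\}.$$

The $\hat r^l$ are bounded, so $q$ is finite, continuous and positively homogeneous.

*Claim.* If $i$ is active, then $q(\xi^{i+1})=(\hat r_J^i)^{\mathrm T}\xi^{i+1}$.

*Proof of the Claim.* Pass to a subsequence of $S$ along which $x^{k+i+1}\to\bar x$. Then $F(\bar x)=\sigma_\infty$, and $\bar x_J=0$ because $m_k\to0$. Let $l$ be any active index. Taking limits in (2.2) gives $F(x)\ge\sigma_\infty+(\hat r^l)^{\mathrm T}x$ for all $x$. By (2.15), $(\hat r^l)^{\mathrm T}\bar x=0$. Hence $\hat r^l\in\partial F(\bar x)$.

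Take the decomposition $f=f_1+f_2$ at $\bar x$. Let $P$ equal $f_2$ on $\{Ax=b\}$ and $+\infty$ elsewhere. Then $\partial F=\partial f_1+\partial P$ on $K$, and so

$$\hat r^l-\nabla f_1(\bar x)\in\partial P(\bar x).$$

The map $\partial P$ takes only finitely many values, all of them closed sets. After passing to a further subsequence, $\partial P(x^{k+i+1})$ is independent of $k$. Subgradients of $f_1$ at points tending to $\bar x$ tend to $\nabla f_1(\bar x)$. Since $r^{k+i}\in\partial F(x^{k+i+1})$, it follows that

$$\hat r^i-\nabla f_1(\bar x)\in\partial P(x^{k+i+1})$$

for every $k$ in this subsequence. Monotonicity of $\partial P$ and (2.15) yield

$$0\le(\hat r^i-\hat r^l)^{\mathrm T}(x^{k+i+1}-\bar x)=(\hat r_J^i-\hat r_J^l)^{\mathrm T}x_J^{k+i+1}.$$

Dividing by $m_k$ and letting $k\to\infty$ proves the claim.

Let $i$ be active and write $u=\hat u_J^i$. By (2.13), (2.15) and the claim,

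$$\alpha_i\,q(\xi^i)\ge e^{\mathrm T}u,\qquad \alpha_i\,q(\xi^{i+1})=e^{\mathrm T}u-\|u\|^2 .$$

Thus $\{q(\xi^i)\}$ is nonincreasing and decreases strictly infinitely often. By (2.14) its limit is zero, so all its terms are positive. Therefore $e^{\mathrm T}u>\|u\|^2$. As $u$ has a negative component and $\|u\|\le\beta<1$, Lemma 4 gives

$$\Big(\frac{q(\xi^{i+1})}{q(\xi^i)}\Big)^{|J|}\le\Big(1-\frac{\|u\|^2}{e^{\mathrm T}u}\Big)^{|J|}<\prod_{j\in J}\frac{\xi_j^{i+1}}{\xi_j^i}.$$

Consequently the potential
$$\Phi(\xi)=q(\xi)^{|J|}\Big/\prod_{j\in J}\xi_j$$
decreases strictly at each active index and is unchanged at the others. But $\Phi$ is continuous on positive vectors and invariant under positive scaling. So (2.14) shows that a subsequence of $\{\Phi(\xi^i)\}$ converges to $\Phi(\xi^0)$. This contradiction proves the theorem. □

**Remark.** The assumption on the kinks is used only in the Claim. By Theorem 2 it cannot be relaxed to allow all maxima of finitely many continuously differentiable convex functions.

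## 3. Conclusions and final remarks

Sun [9] and Monteiro and Tsuchiya [5] established convergence of the interior ellipsoid method for degenerate convex quadratic programs. This paper treats arbitrary closed convex objectives under Assumptions 1 and 2. Let $\beta_n$ be the supremum of the radii for which the function values converge to the optimal value on every such problem with $n$ variables. Theorems 1 and 2 show that

$$1/\sqrt n\le\beta_n\le C_*/\sqrt n .$$

Theorem 3 shows that the restriction on the radius disappears for finite differentiable, polyhedral and separable convex objectives and their sums.

The positive results concern exact solution of (SP). They give optimality of all cluster points, and hence convergence of $\{x^k\}$ when the solution is unique. We do not claim convergence of the whole sequence otherwise. The linear rate is asymptotic and does not yield a complexity bound. Our constant $C_*$ is large, and it remains open whether $\sqrt n\,\beta_n$ has a limit. It would also be useful to know how accurately (SP) must be solved for Theorems 1 and 3 to remain valid.
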